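# Networks of boost or buck–boost converters feeding constant power loads: conditions for hidden convexity of the largest domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for dc–dc converters feeding constant power loads (CPLs) usually come with a Lyapunov estimate of their domain of attraction. Such an estimate leaves open which states a better controller could save. This paper answers that question for averaged models of resistive networks with any number of converters and CPLs, and with duty ratios in $[0,1]$. Two classes are covered. The first consists of ideal boost converters, or ideal inverting buck–boost converters with a common input voltage, without resistive loads or upper limits on the state. The second consists of four-switch buck–boost converters with losses, current limits and a common overvoltage limit. The operating point must be unsaturated and linearly stabilizable, with bus voltages differing by less than a factor of two. The set of all states that can be steered to it is proved to be convex in suitable energy coordinates, and to be the same for all such operating points. For positive undervoltage limits, second-order cone programs approximate this set from inside, in time polynomial in the network size, the inverse accuracy and a bound on the conditioning of the data. An adaptive controller covers any compact set of recoverable pairs of initial state and unknown load. In contrast, for boost converters with current and overvoltage limits, approximating the distance to the set of states that can be kept within limits is strongly NP-hard.

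## I. Introduction

In vehicular power systems and dc microgrids, boost and buck–boost converters often supply tightly regulated electronic loads. These loads draw more current as their voltage falls, so a large transient may end in voltage collapse [1]. The converter cannot respond at once: to raise its inductor current, it must first withhold power from the output. Consequently, some initial states are lost under every control law.

For one buck–boost converter with an unknown CPL, Soriano-Rangel, He, Mancilla-David and Ortega [2], following [3], combined passivity-based control with an immersion and invariance (I&I) estimator. Their guaranteed domain of attraction is a sufficiently small sublevel set of a shaped energy function. Later voltage-feedback designs also estimate the domain through sublevel sets [4]. State-plane methods give sharper information [5], [6], but rely on the state being two-dimensional. For networks, sufficient conditions have been obtained from potential functions [7], matrix inequalities [8] and storage functions [9]. Hamilton–Jacobi methods [10] describe the exact set, but their grids grow exponentially with the dimension.

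Convexity is known in related problems. The feasible static demands of a dc grid form a convex set [11], and static dc optimal power flow has an exact conic relaxation under conditions that include a common overvoltage limit [12], [13]. Monotonicity and convexity were applied to voltage dynamics by Rantzer and Bernhardsson [14] and to the existence of equilibria by Matveev *et al.* [15]. Energy variables have been used to convexify storage models [16], and exact convex relaxations are familiar in trajectory planning [17]. The present work uses these ideas. However, the cited results do not determine the largest domain of attraction of a network with inductor dynamics and duty ratio limits.

Under the hypotheses stated in the abstract and detailed in Section II, the contributions are:

- A proof that the largest domain of attraction is convex in energy coordinates, for every connected resistive network. It coincides with the interior of the set of states that can be kept within limits.
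- Cone programs that certify inner approximations of this domain with no discretization error and, for positive undervoltage limits, exhaust it at a polynomial rate.
- An adaptive scheme for unknown constant loads, valid on compact sets of recoverable pairs of state and load.
- A hardness result. With current and overvoltage limits, the same distance computation is tractable for four-switch converters and strongly NP-hard for boost converters.

Section II states the model and the problem. Section III gives the main results, and Section IV contains examples and the hardness result. Conclusions are drawn in Section V, and the proofs are collected in the Appendix.

## II. System model and control problem formulation

Vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the vector of ones, and $\mathrm{sat}$ is the projection onto $[0,1]$.

### A. Model of a converter network with CPLs

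Consider $n$ buses and $m\ge1$ converters. Converter $k$ is fed by a source $E_k>0$ and supplies bus $b(k)$. A bus may have several converters or none. In continuous conduction, the averaged model is

$$
\begin{aligned}
L_k\frac{di_k}{dt}&=a_kE_k-r_ki_k-s_k\,(v_{b(k)}+\sigma),\\
C_j\frac{dv_j}{dt}&=\sum_{k:\,b(k)=j}s_ki_k-(Gv)_j-\frac{P_j}{v_j}.
\end{aligned}\tag{1}
$$

Here $L_k,C_j>0$ and $r_k,\sigma\ge0$, and the load vector satisfies $P\ge0$, $P\ne0$. The conductance matrix $G$ is symmetric, has nonpositive off-diagonal entries and has a connected graph. Its row sums $G\mathbf 1\ge0$ are the conductances of the resistive loads. The state must satisfy

$$
0<i_k<\bar i_k,\qquad \underline v_j<v_j<\bar v,\tag{2}
$$

where $\underline v_j\ge0$. Two types of network are distinguished.

- **Type I.** Here $a_k\equiv1$ and $s_k=1-u_k$, where $u_k\in[0,1]$ is the duty ratio. There are no upper limits: $\bar i_k=\bar v=\infty$. The choice $\sigma=0$ gives boost converters with arbitrary sources. The choice $\sigma=E_1=\dots=E_m$ gives inverting buck–boost converters.
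- **Type II.** The converters are four-switch (noninverting) buck–boost converters. Thus $\sigma=0$, and $a_k,s_k\in[0,1]$ are independent duty ratios. The limits $\bar i_k$ and $\bar v$ are finite.

Write $\tilde v_j=v_j+\sigma$. The *energy coordinates* are

$$
x=(z,w),\qquad z_k=\tfrac12L_ki_k^2,\qquad w_j=\tfrac12C_j\tilde v_j^2 .\tag{3}
$$

In these coordinates (2) is an open box $\mathcal X$, with upper corner $\bar x$ when the limits are finite. For a single converter, $z+w$ is the classical flat output [18].

### B. Control problem formulation

A trajectory is *admissible* if it is generated by measurable duty ratios in $[0,1]$ and remains in $\mathcal X$. For a desired equilibrium $x_\star$, define

$$
\begin{aligned}
\mathcal V&:=\{x(0)\mid x(\cdot)\text{ is admissible on }[0,\infty)\},\\
\mathcal D&:=\{x(0)\mid x(\cdot)\text{ is admissible on }[0,\infty)\text{ and }x(t)\to x_\star\}.
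\end{aligned}
$$

The set $\mathcal V$ is the viability kernel. The set $\mathcal D$ contains the domain of attraction of every controller that respects the constraints, whatever information it uses. The problem is to describe $\mathcal D$, to compute it, and to regulate from it using state measurements. The results on $\mathcal D$ require two assumptions.

**Assumption 1.** The equilibrium $x_\star$ lies in $\mathcal X$, its duty ratios lie in $(0,1)$, the linearization at $x_\star$ is stabilizable, and $\max_jv_{j\star}<2\min_jv_{j\star}$.

**Assumption 2.** The network is of Type II, or it is of Type I with all $r_k=0$ and $G\mathbf 1=0$.

## III. Proposed control scheme

The scheme is built in three stages:

1. A convex relaxation of (1) is introduced, with a feedback law that keeps the true energies above any relaxed trajectory.
2. The resulting energy surplus is removed, so that the state converges to $x_\star$.
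3. The relaxation is reduced to a finite program, and a load estimator is added.

### A. Convex relaxation and power tracking

Let $p_k=s_ki_k\tilde v_{b(k)}$. Let $B_{jk}=1$ if $b(k)=j$, and $B_{jk}=0$ otherwise. Define

$$
\begin{aligned}
F_k(x,p)&:=E_ki_k-r_ki_k^2-p_k,\\
F_{m+j}(x,p)&:=(Bp)_j-\tilde v_j(Gv)_j-P_j\tilde v_j/v_j,\\
M_k(x)&:=i_k\tilde v_{b(k)} .
\end{aligned}\tag{4}
$$

A *plan* is a locally absolutely continuous path $y(t)\in\mathcal X$, together with a measurable $p(t)$, such that

$$
0\le p\le M(y),\qquad \dot y\le F(y,p)\qquad\text{a.e.}\tag{5}
$$

Every admissible trajectory is a plan. A plan may also discard energy, which the circuit cannot do at will.

Given a plan, consider the feedback law

$$
a_k=\chi_k,\qquad s_k=\chi_{m+b(k)}\,\mathrm{sat}\!\left(\frac{p_k(t)}{M_k(x)}\right),\tag{6}
$$

where $\chi_l=1$ for Type I, and $\chi_l=\mathrm{sat}\big((\bar x_l-x_l)/(\bar x_l-y_l(t))\big)$ for Type II. Once the plan is fixed, each converter uses only its own current and bus voltage.

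A state $x^+\in\mathcal X$ is a *reserve point* if some $p^+$ satisfies

$$
0<p^+<M(x^+),\qquad F(x^+,p^+)>0 .\tag{7}
$$

At such a state all stored energies can be increased simultaneously.

**Proposition 1.** Consider a network of Type I or II.

1. If $(y,p)$ is a plan and $y(0)\le x(0)\in\mathcal X$, then (6) produces an admissible trajectory with $x(t)\ge y(t)$. This remains true for every measurable time-varying load between $0$ and $P$.
2. The set $\mathcal V$ is convex, and $x\in\mathcal V$, $x\le x'\in\mathcal X$ imply $x'\in\mathcal V$. Moreover, the condition $x\in\mathcal V(P)$ is jointly convex in $(x,\sqrt{P_1},\dots,\sqrt{P_n})$. If $\sigma=0$, it is also jointly convex in $(x,P)$.
3. If $x^+$ is a reserve point, then $x\in\operatorname{int}\mathcal V$ if and only if a plan of finite duration joins $x$ to $x^+$.

*Proof:* See Appendix A.

### B. The largest domain of attraction

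Proposition 1 allows surplus energy to accumulate. The main result states that this surplus can always be removed.

**Proposition 2.** Under Assumptions 1 and 2, a reserve point exists and

$$
\mathcal D=\operatorname{int}\mathcal V .\tag{8}
$$

Hence $\mathcal D$ is open and convex in the coordinates (3). It is the same for all equilibria that satisfy Assumption 1.

*Proof:* See Appendix B.

The controller constructed in the proof is time-dependent. It tracks a plan to a reserve point, removes the surplus, and ends with a local linear feedback. For Type II the surplus is removed by a decentralized droop law, within all limits. For Type I it is removed by a precomputed maneuver through high voltages. That maneuver proves (8), but is not meant for implementation.

### C. Computation by cone programming

Fix a reserve point $x^+$, a step $h>0$ and an integer $N\ge1$. Let $\mathcal D_{h,N}$ be the set of $y^0\in\mathcal X$ for which there exist $y^1,\dots,y^N\in\mathcal X$ and $p^0,\dots,p^{N-1}$ with $y^N=x^+$ and

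$$
0\le p^\nu\le M(y),\qquad y^{\nu+1}-y^\nu\le hF(y,p^\nu)\qquad\text{for both }y\in\{y^\nu,y^{\nu+1}\},\tag{9}
$$

for $\nu=0,\dots,N-1$. By the expansion (11) in Appendix A, these constraints can be written with second-order cones.

The reserve point has *margin* $\mu>0$ if every $(x,p)$ within distance $\mu$ of $(x^+,p^+)$ satisfies $x\in\mathcal X$, $0\le p\le M(x)$ and $F(x,p)\ge\mu\mathbf 1$. Every reserve point has a positive margin. Let $\kappa\ge2$ bound $m$, $n$, $\|x^+\|$, $1/\mu$, and the magnitudes of all finite nonzero parameters in (1)–(2) and of their reciprocals.

**Proposition 3.** Consider a network of Type I or II with all $\underline v_j>0$, and a given reserve point with margin $\mu$.

1. For all $h$ and $N$, $\mathcal D_{h,N}\subset\operatorname{int}\mathcal V$.
2. For each $\theta_0\in(0,\frac12]$ there are $h$ and $N\le\mathrm{poly}(\kappa)\,\theta_0^{-1}\ln^3(1/\theta_0)$ such that
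$$(1-\theta_0)x+\theta_0x^+\in\mathcal D_{h,N}\quad\text{for all }x\in\mathcal V\text{ with }\|x\|\le\kappa .$$
3. For rational data and any point $x$ with $\|x\|\le\kappa$, the $\ell_1$ distance from $x$ to $\mathcal V$ can be computed within $\varepsilon$ in time polynomial in $\kappa$, $1/\varepsilon$ and the input length.

*Proof:* See Appendix C.

Under Assumptions 1 and 2, the sets $\mathcal D_{h,N}$ therefore exhaust $\mathcal D$. For $x\in\mathcal X$, the distance in item 3 is the infimum of the energy, in the sense of (3), that must be added to make recovery possible.

### D. I&I power estimator

For unknown loads, the estimator of [2] is used at each bus:

$$
\hat P_j=\zeta_j-\tfrac{\gamma}{2}C_jv_j^2,\qquad
\dot\zeta_j=\gamma v_j\Big(\sum_{b(k)=j}s_ki_k-(Gv)_j\Big)-\gamma\hat P_j,\tag{10}
$$

with $\gamma>0$ and $\zeta(0)$ chosen so that $\hat P(0)=0$.

**Proposition 4.** Let Assumption 2 hold, and let $\mathcal K$ be a compact set of pairs $(x(0),P)$. Suppose that each load occurring in $\mathcal K$ is assigned an equilibrium $x_\star(P)$ satisfying Assumption 1, and that $x(0)\in\mathcal D(P)$ for every pair. Then there is $t_0>0$ such that, for all pairs in $\mathcal K$, the following controller gives an admissible trajectory converging to $x_\star(P)$:

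- on $[0,t_0]$, apply arbitrary duty ratios;
- afterwards, apply the controller of Proposition 2 for the load $\hat P(t_0)/(1-e^{-\gamma t_0})$.

*Proof:* See Appendix D.

## IV. Examples and limits of the approach

### A. One inverting buck–boost converter

The model of [2] is the Type I case with $m=n=1$, $\sigma=E$ and $r=G=\underline v=0$. With $p$ as input, its linearization in the coordinates (3) has input vector $(-1,1)^\top$ and a diagonal state matrix with entries

$$
\frac{E^2v_\star}{LP(v_\star+E)},\qquad \frac{PE}{Cv_\star^2(v_\star+E)} .
$$

Assumption 1 holds exactly when these entries differ, that is, when $LP^2\ne CEv_\star^3$. For the prototype of [2] at 30 W and 25 V, the two sides are about $0.2$ and $323$ in SI units.

Suppose that several domains of attraction have been certified for this converter at the same load, using different controllers or set points and duty ratios in $[0,1]$. By Proposition 2, the convex hull of their interiors in the coordinates (3) also lies in $\mathcal D$.

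### B. Identical boost converters in parallel

Take first one ideal boost converter with $G=0$ and $v_\star>\underline v\ge E$. The function $\varphi=w+LPi/E$ satisfies $\dot\varphi=sv(i-P/E)$. It cannot increase while $i<i_\star=P/E$, and $s=0$ raises the current with $\varphi$ constant. States with $i=P/E$ and $v>\underline v$ are equilibria. Propositions 1 and 2 then give

$$
\mathcal D=\Big\{x\in\mathcal X\ \Big|\ \tfrac C2(v^2-\underline v^2)>\tfrac{LP}{E}\big(\tfrac PE-i\big)\Big\}.
$$

This set is not convex in $(i,v)$, so the choice of coordinates is essential.

Now connect $m$ identical converters to the bus, with equal initial currents. One might hope to gain by letting some of them support the bus while the others charge. This does not enlarge the domain. Averaging a plan to a symmetric reserve point over all permutations gives a symmetric plan, which is a plan for one converter of inductance $L/m$. Hence, from a steady state with equal currents, voltage $v_0$ and load $P_0$, a step to $P>P_0$ is recoverable exactly when

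$$
LP(P-P_0)<\tfrac12\,mCE^2(v_0^2-\underline v^2).
$$

### C. Upper limits on boost converters

Type II networks have upper limits, whereas Type I networks do not. Unless $\mathsf P=\mathsf{NP}$, this restriction cannot be removed from Proposition 3.

**Proposition 5.** Consider networks of ideal boost converters ($a_k\equiv1$, $\sigma=r_k=0$, $G\mathbf 1=0$) with finite limits $\bar i_k$ and $\bar v$. Computing the $\ell_1$ distance from a given point to $\mathcal V$ within $\varepsilon=1$ is NP-hard. This holds even if all $\underline v_j>0$, a reserve point is supplied, and $\kappa$ is polynomial in the input length.

*Proof:* See Appendix E.

A boost converter cannot disconnect its source, so surplus power may have to be dissipated in the lines. Maximizing that dissipation is a cut problem. If the converters in the same instances are replaced by four-switch converters, Proposition 3 solves them in polynomial time.

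## V. Conclusions

Under Assumptions 1 and 2, the largest domain of attraction of a resistive converter network with CPLs is convex in energy coordinates and independent of the set point. With positive undervoltage limits it can be approximated efficiently, which provides a benchmark for any controller. For boost converters with upper limits, the corresponding viability problem is strongly NP-hard.

All results concern the averaged model. Inductive lines, plain buck converters and inverting converters with unequal sources are not covered. For Type I networks with inductor resistance or resistive loads, convexity is proved for $\mathcal V$, but the identity (8) is not.

## Appendix

### A. Proof of Proposition 1

The bus components of (4) expand as

$$
F_{m+j}=(Bp)_j-G_{jj}\tilde v_j^2+\sum_{l\ne j}|G_{jl}|\tilde v_j\tilde v_l+\sigma(G\mathbf 1)_j\tilde v_j-P_j-\frac{\sigma P_j}{v_j}.\tag{11}
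$$

The variables $i_k$ and $\tilde v_j$ are positive multiples of $\sqrt{z_k}$ and $\sqrt{w_j}$. They and their pairwise products are therefore concave in $x$, and their squares are linear. Since $v_j$ is positive and concave, $-1/v_j$ is concave. Thus $F$ and $M$ are concave. Also, $M$ is nondecreasing, and $F_l$ is nondecreasing in $x_{l'}$ for $l'\ne l$.

*Item 1.* Let $\Psi(t,x)$ be the closed-loop vector field on $\{i>0,\ v>0\}$. It is locally Lipschitz in $x$, uniformly on compact time intervals.

Suppose that $x'\ge y(t)$ and $x'_l=y_l(t)$. Then $M(x')\ge p(t)$, so converter $k$ delivers $\chi_{m+b(k)}p_k(t)\le p_k(t)$. Also $\chi_l=1$. If $l$ is an inductor, it receives its full source power and delivers no more than planned. If $l$ is a bus, it receives the planned converter powers, its neighbors have at least their planned voltages, and its load is no larger than planned. In both cases,

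$$
\Psi_l(t,x')\ge F_l(y,p)\ge\dot y_l .
$$

Apply this to the componentwise maximum $x'=\max\{x,y\}$. On a compact interval of existence, $\Gamma=\sum_l\max\{y_l-x_l,0\}$ satisfies

$$
\dot\Gamma\le\sum_{l:\,x_l<y_l}\big(\Psi_l(t,x')-\Psi_l(t,x)\big)\le K\Gamma
$$

for some constant $K$. Since $\Gamma(0)=0$, it follows that $x\ge y$.

The total energy $H=\mathbf 1^\top x$ obeys

$$
\dot H\le\sum_kE_ki_k\le\Big(2H\sum_kE_k^2/L_k\Big)^{1/2},\tag{12}
$$

because $\tilde v^\top Gv\ge0$. So the solution exists as long as the plan does.

For Type II the upper limits remain to be checked. While $x\le\bar x$,

$$
\dot z_k\le\chi_kE_ki_k,\qquad C_j\dot v_j\le\chi_{m+j}(Bi)_j+G_{jj}(\bar v-v_j).
$$

The second bound uses $G\mathbf 1\ge0$ and the fact that $\bar v$ is common to all buses. On a compact time interval, each right-hand side is at most a constant times the corresponding gap $\bar x_l-x_l$. No gap can therefore close in finite time.

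*Item 2.* By item 1, $\mathcal V$ is exactly the set of initial points of plans on $[0,\infty)$, and it has the stated monotonicity. Convex combinations of plans are plans, so $\mathcal V$ is convex.

If $P_j=\beta_j^2$, then $F$ is jointly concave in $(x,p,\beta)$, because $\beta^2/v$ is convex in $(\beta,v)$ and nonincreasing in $v$. If $\sigma=0$, then $F$ is jointly concave in $(x,p,P)$. This proves the joint convexity claims.

*Item 3.* The argument mixes a trajectory with a strictly expanding one, as in growth theory [19]. Write $x\in\operatorname{int}\mathcal V$ as $(1-\theta_0)x'(0)+\theta_0x^+$, where $\theta_0\in(0,1)$ and $x'(\cdot)$ is admissible with powers $p'(\cdot)$. Choose $c>0$ with $cx^+\le F(x^+,p^+)$, and put

$$
\theta=\theta_0e^{ct},\qquad (y,p)=(1-\theta)(x',p')+\theta(x^+,p^+).
$$

While $\theta\le1$, concavity and $x'>0$ give $0\le p\le M(y)$ and

$$
\dot y=(1-\theta)\dot x'+c\theta(x^+-x')\le(1-\theta)F(x',p')+\theta F(x^+,p^+)\le F(y,p).
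$$

This plan reaches $x^+$ at time $c^{-1}\ln(1/\theta_0)$.

Conversely, by (7), a plan from $x$ to $x^+$ can be prolonged to a point strictly above $x^+$. Item 1 gives an admissible trajectory from $x$ that ends strictly above $x^+$. The same duty ratio signals achieve this for all nearby initial states and loads. The constant path $x^+$ is a plan for those loads. Hence

$$
x'\in\mathcal V(P')\quad\text{for all }(x',P')\text{ near }(x,P)\text{ with }P'\ge0.\tag{13}
$$

In particular, $x\in\operatorname{int}\mathcal V$. ∎

### B. Proof of Proposition 2

By Assumption 1, a linear feedback gives admissible trajectories converging to $x_\star$ from an open neighborhood $\mathcal U$ of $x_\star$. The set $\mathcal D$ consists of the states that can be steered admissibly into $\mathcal U$. It is therefore open, and $\mathcal D\subset\operatorname{int}\mathcal V$.

The reverse inclusion uses an auxiliary system. Put $U=2\min_jv_{j\star}$, choose $0<\delta<U-\max_jv_{j\star}$, and let $\rho(d)=\mathrm{sat}(1-d/\delta)$. If the converters deliver

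$$
p_k=p_{k\star}\,\rho(v_{b(k)}-v_{b(k)\star}),\tag{14}
$$

then the voltages satisfy

$$
C_j\dot v_j=q_j-(Gv)_j-\frac{P_j}{v_j},\qquad q_j=\rho(v_j-v_{j\star})\frac{(Bp_\star)_j}{\tilde v_j}.\tag{15}
$$

This system is cooperative, so its flow preserves the componentwise order [20].

**Lemma 1.** A solution of (15) with $v(t_1)\ge v_\star$ and $\dot v(t_1)\le0$ is nonincreasing for $t\ge t_1$ and converges to $v_\star$.

*Proof:* Comparison with the constants $v_\star$ and $v(t_1)$ gives $v_\star\le v(t_1+\tau)\le v(t_1)$ for $\tau\ge0$. Order preservation then gives $v(t+\tau)\le v(t)$ for $t\ge t_1$. The solution thus converges to an equilibrium $v\ge v_\star$. It remains to prove that $v=v_\star$.

First, $v<U\mathbf 1$. Otherwise, at a bus of maximal voltage, $q_j=0$ and $0\le(Gv)_j=-P_j/v_j$. Then $P_j=0$, and all neighbors of $j$ also have maximal voltage. Connectedness gives $P=0$, a contradiction.

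Set $d=v-v_\star\ge0$ and $\phi=U\mathbf 1-v>0$. The equilibrium equations give

$$
(G\phi)_j\ge\frac{P_j}{v_j}-q_j,\qquad (Gd)_j=q_j-q_{j\star}+\frac{P_jd_j}{v_jv_{j\star}} .
$$

Suppose that $\alpha=\max_jd_j/\phi_j>0$, and let $j$ attain the maximum. The vector $\alpha\phi-d$ is nonnegative and vanishes at $j$. Therefore

$$
0\ge\big(G(\alpha\phi-d)\big)_j\ge\frac{\alpha P_j}{v_j}\Big(1-\frac{\phi_j}{v_{j\star}}\Big)+\big(q_{j\star}-(1+\alpha)q_j\big).\tag{16}
$$

Here $\phi_j<U-v_{j\star}\le v_{j\star}$. Moreover, $q_j\le\rho(d_j)q_{j\star}$ and

$$
\rho(d_j)\le1-\frac{d_j}{U-v_{j\star}}=\frac1{1+\alpha}.
$$

Both terms on the right of (16) are thus nonnegative, and the first is positive if $P_j>0$. It follows that $P_j=0$ and that every neighbor of $j$ also attains the maximum. Again $P=0$, a contradiction. Hence $d=0$. ∎

#### 1) Type II networks

Take $p^+=(1+\eta)p_\star$ with $\eta>0$ small. Since $a_{k\star},s_{k\star}<1$, one has $p^+<M(x_\star)$ and $F_k(x_\star,p^+)>0$ for $k\le m$.

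Let $w(t)$ solve the bus equations with constant powers $p^+$, starting from $w_\star$. Its initial velocity $\eta Bp_\star$ is nonnegative and nonzero. The velocity satisfies a linear equation with an irreducible Metzler matrix, so it is strictly positive for $t>0$. For small $t>0$, $(z_\star,w(t))$ is therefore a reserve point above $x_\star$. By Proposition 1, every state of $\operatorname{int}\mathcal V$ can be steered to some $x\ge x_\star$.

Reduce $\delta$ so that $i_{k\star}+\delta<\bar i_k$ and $\max_jv_{j\star}+\delta<\bar v$. From $x\ge x_\star$, apply (14) together with

$$
a_k=a_{k\star}\,\rho(i_k-i_{k\star})\,i_{k\star}/i_k .
$$

As long as $x\ge x_\star$, these laws give $0\le s_k\le s_{k\star}$ and $0\le a_k\le a_{k\star}$.

Choose $V<\bar v$ above both the initial voltages and $\max_jv_{j\star}+\delta$. The voltages lie between $v_\star$ and the solution of (15) starting from $V\mathbf 1$, to which Lemma 1 applies. So they stay within limits and converge to $v_\star$. In particular, $p_k(t)\le p_{k\star}$ and $p_k(t)\to p_{k\star}$.

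The inductor energies obey

$$
\dot z_k=(r_ki_{k\star}^2+p_{k\star})\,\rho(i_k-i_{k\star})-r_ki_k^2-p_k(t).
$$

The right-hand side is nonnegative at $i_k=i_{k\star}$ and nonpositive for $i_k\ge i_{k\star}+\delta$. Thus $i_{k\star}\le i_k<\bar i_k$ at all times. For any $\epsilon>0$ and $i_k\ge i_{k\star}+\epsilon$, it is at most $p_{k\star}\rho(\epsilon)-p_k(t)$, which has a negative limit. Hence $i_k\to i_{k\star}$.

#### 2) Type I networks

Since $r_k=0$, a Lipschitz current profile is produced by

$$
s_k=e_k/\tilde v_{b(k)},\qquad e_k:=E_k-L_k\frac{di_k}{dt}.
$$

It delivers $p_k=e_ki_k$, and it respects the duty ratio limits if $0\le e_k\le\tilde v_{b(k)}$. Assumption 1 gives $E_k<\tilde v_{b(k)\star}$. Zero currents are allowed in Steps 2–4 and removed in Step 5. Below, $K$ and $\lambda$ are positive constants independent of the initial state and of the large parameter $V$.

*Step 1: Reaching high voltage.* Fix $I_k>0$ such that the powers $p^\circ_k=E_kI_k$ satisfy $\mathbf 1^\top p^\circ=\mathbf 1^\top P+n$. Since $G$ is the Laplacian of a connected graph, the equation $G\xi=Bp^\circ-P-\mathbf 1$ has a solution $\xi\ge0$. Put $v^V=V\mathbf 1+\xi/V$.

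As $V\to\infty$, the bus components of $F$ at $(v^V,p^\circ)$ tend to $\mathbf 1$. Thus, for large $V$, the state with currents $2I$ and voltages $v^V$ is a reserve point. By Proposition 1, every state of $\operatorname{int}\mathcal V$ can be steered to one with $i\ge2I$ and $v\ge v^V$.

*Step 2: Emptying the inductors.* Use $e_k=2E_k$ until $i_k=I_k$, and $e_k=E_k$ afterwards. Then $p\ge p^\circ$, so $v\ge v^V$ by comparison.

Let $A=\mathrm{diag}(C_j)^{-1}G$. The matrix $e^{-At}$ is stochastic and converges exponentially to $\mathbf 1\pi^\top$ with $\pi>0$. In particular, $\|Ae^{-At}\|\le Ke^{-\lambda t}$. Whenever $0\le i\le I$, $0\le e\le2E$ and $v\ge\mathbf 1$, one has $\dot v=-Av+\psi$ with $\|\psi\|\le K$. By variation of constants, holding $i=I$ long enough gives $\|Av\|\le K$. This bound persists while $\|\psi\|\le K$.

Now use $e_k=2E_k$ until $i_k=0$, and $e_k=E_k$ afterwards. This takes a time independent of $V$. At a bus of least voltage $(Gv)_j\le0$, so $\min_jv_j$ decreases at a rate of at most $K/\min_jv_j$. For large $V$, the resulting state satisfies

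$$
i=0,\qquad W:=\min_jv_j\ge V-1,\qquad \|Av\|\le K,\qquad \max_jv_j\le W+K .
$$

*Step 3: Lowering the voltages.* Restart the clock, and let $v$ solve (15) from this state. For large $V$, one has $v\ge(W/2)\mathbf 1$ on $[0,\sqrt W]$, so the powers (14) vanish there. Hence $\dot v=-Av-g$ with $g_j=P_j/(C_jv_j)$. On this interval $\|\dot v\|\le K$ and $\|\dot g\|\le K/W^2$. Also $\pi^\top g(0)\ge1/(KW)$. Differentiating the equation and solving for $\dot v$ gives

$$
\dot v(t)=-Ae^{-At}\big(v(0)-W\mathbf 1\big)-e^{-At}g(0)-\int_0^te^{-A(t-\tau)}\dot g(\tau)\,d\tau .
$$

Consequently, for large $V$,

$$
\dot v(\sqrt W)\le\Big(Ke^{-\lambda\sqrt W}-\frac1{2KW}+\frac K{W^{3/2}}\Big)\mathbf 1<0 .
$$

By Lemma 1, $v$ decreases to $v_\star$ from time $\sqrt W$ on. Each power $p_k(t)$ in (14) is therefore continuous and nondecreasing, with limit $p_{k\star}=E_ki_{k\star}$. It vanishes exactly on an interval $[0,t_k]$ with $t_k\ge\sqrt W$.

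*Step 4: Finding currents that deliver these powers.* The currents are obtained by backward integration, as in stable inversion [21]. Choose $T>\max_kt_k$ so large that the state with voltages $v(T)$ and currents $p_k(T)/E_k$ lies in $\mathcal U$. On $(t_k,T]$, solve

$$
L_k\frac{di_k}{dt}=E_k-\frac{p_k(t)}{i_k},\qquad i_k(T)=\frac{p_k(T)}{E_k}.
$$

In backward time $p_k$ does not increase, while $i_k$ increases whenever $E_ki_k<p_k$. So that inequality never occurs. The solution thus exists on $(t_k,T]$, satisfies $p_k/E_k\le i_k\le i_{k\star}$, and has $0<e_k\le E_k$. Extend it continuously to $t_k$, and on $[0,t_k]$ set

$$
i_k(t)=\max\{0,\ i_k(t_k)-E_k(t_k-t)/L_k\}.
$$

There $e_k\in\{0,E_k\}$ and $e_ki_k=0=p_k$. If $V$ is so large that $\sqrt W\ge L_ki_{k\star}/E_k$ for all $k$, then $i(0)=0$, matching the end of Step 2. The duty ratio limits hold because $e_k\le E_k<\tilde v_{b(k)\star}\le\tilde v_{b(k)}$.

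*Step 5: Keeping the currents positive.* Throughout Steps 2–4, replace $i_k$ by $\max\{i_k,\eta\}$ with $\eta>0$ small. Each $e_k$ is either unchanged or replaced by $E_k$. The powers change by $O(\eta)$, and so do the voltages on this finite time interval. The inequalities $\max\{e_k,E_k\}<\tilde v_{b(k)}$ and $v>\underline v$ held with a uniform margin, so they persist. The final state remains in $\mathcal U$, and the trajectory is now admissible.

Thus $\operatorname{int}\mathcal V\subset\mathcal D$ for both types. ∎

### C. Proof of Proposition 3

*Item 1.* Interpolate the points $y^\nu$ linearly, and hold $p^\nu$ constant on each step. By concavity, the endpoint conditions (9) imply (5) on the whole step. The claim follows from item 3 of Proposition 1.

*Item 2.* Let $x(\cdot)$ be an admissible trajectory from $x$, with powers $p(\cdot)$. Put $c=\kappa^{-2}$, so that $cx^+\le\mu\mathbf 1$, and put $T=(1+2\ln(1/\theta_0))/c$.

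By (12), $\sqrt H$ grows at most linearly in time. Since $v_j\ge1/\kappa$, one also has $\|\dot x\|\le\mathrm{poly}(\kappa)(1+H)$. So, on $[0,T]$, both $\|\dot x\|$ and $\|x-x^+\|$ are bounded by some

$$
\Lambda=\mathrm{poly}(\kappa)\ln^2(1/\theta_0)\ge1 .
$$

Set $h=\theta_0/(2\kappa\Lambda)$ and $\theta_{\nu+1}=\min\{1,(1+ch)\theta_\nu\}$. Let $N$ be the first index with $\theta_N=1$. Then $Nh\le T$, which gives the stated bound on $N$.

Write $x^\nu=x(\nu h)$, and let $\langle x\rangle$ and $\langle p\rangle$ be the averages over the $\nu$th step. Define

$$
y^\nu=(1-\theta_\nu)x^\nu+\theta_\nu x^+,\qquad p^\nu=(1-\theta_\nu)\langle p\rangle+\theta_\nu p^+ .
$$

Jensen's inequality gives $0\le\langle p\rangle\le M(\langle x\rangle)$ and $x^{\nu+1}-x^\nu\le hF(\langle x\rangle,\langle p\rangle)$. Hence

$$
\begin{aligned}
y^{\nu+1}-y^\nu&=(1-\theta_\nu)(x^{\nu+1}-x^\nu)+(\theta_{\nu+1}-\theta_\nu)(x^+-x^{\nu+1})\\
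&\le h\big[(1-\theta_\nu)F(\langle x\rangle,\langle p\rangle)+\theta_\nu\mu\mathbf 1\big].
\end{aligned}\tag{17}
$$

Each $y\in\{y^\nu,y^{\nu+1}\}$ can be written as

$$
y=(1-\theta_\nu)\langle x\rangle+\theta_\nu(x^++\Delta),\qquad \|\Delta\|\le h\Lambda/\theta_0+ch\Lambda\le1/\kappa\le\mu .
$$

By concavity and the definition of the margin, $0\le p^\nu\le M(y)$, and the bracket in (17) is at most $F(y,p^\nu)$. This is (9).

*Item 3.* Assume $\varepsilon\le1$. Since $x^+\in\mathcal V$, only points of $\mathcal V$ with norm at most $\mathrm{poly}(\kappa)$ affect the distance. Apply item 2 with this larger bound and with $\theta_0=\varepsilon/\mathrm{poly}(\kappa)$. Minimize $\|y^0-x\|_1$ subject to the constraints defining $\mathcal D_{h,N}$ and to $\|y^\nu-x^+\|\le\Lambda$. By items 1 and 2, the infimum is within $\varepsilon/2$ of the distance.

The closure of the feasible set is convex, with polynomially bounded dimension and diameter. It contains the ball of radius $h/(2\kappa)$ about the point $y^\nu=x^+$, $p^\nu=p^+$. Its constraints can be evaluated to any precision in polynomial time, which gives a weak membership oracle. A convex function can be minimized to prescribed accuracy in polynomial time over a convex body with such an oracle and with known inner and outer balls [22, Sec. 4.3]. ∎

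### D. Proof of Proposition 4

Along (1), the estimator satisfies $\frac{d}{dt}\hat P=-\gamma(\hat P-P)$ for all duty ratios. Therefore $\hat P(t_0)=(1-e^{-\gamma t_0})P$, and the load is recovered exactly.

By Proposition 2, (13) and compactness, there is $\eta>0$ such that, for every $(x(0),P)\in\mathcal K$, the closed ball of radius $\eta$ about $x(0)$ lies in $\operatorname{int}\mathcal V(P)=\mathcal D(P)$. The velocity is uniformly bounded on these balls. For small $t_0$, the state thus remains in $\mathcal D(P)$ during $[0,t_0]$, and Proposition 2 applies from $x(t_0)$. ∎

### E. Proof of Proposition 5

The reduction is from positive 2-in-4 satisfiability. An instance has $Q$ clauses, each a list of four variables, with repetitions allowed. It is satisfiable if some $\omega\in\{-1,1\}^n$ sums to zero on every clause.

By Schaefer's theorem [23], satisfiability for a Boolean relation is NP-complete unless the relation is 0-valid, 1-valid, Horn, dual Horn, bijunctive or affine. The 2-in-4 relation contains no constant tuple and is not closed under conjunction, disjunction or majority. It has six elements, so it is not affine. The problem is therefore NP-complete. Instances may be assumed connected: two components can be joined, without affecting satisfiability, by a clause containing one variable of each and two new variables.

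*Construction.* Let variable $j$ occur $n_j\ge1$ times, so that $\sum_jn_j=4Q$. Give it one bus and one boost converter. Define $G$ by

$$
v^\top Gv=\sum_{\text{clauses }(j_1,\dots,j_4)}\ \sum_{\alpha<\beta}(v_{j_\alpha}-v_{j_\beta})^2 .
$$

With $\eta=1/(100Q)$, set

$$
E_j=1,\quad L_j=\frac1{\eta n_j},\quad C_j=\frac{\eta n_j}5,\quad P_j=40n_j,\quad \bar i_j=44n_j,\quad \underline v_j=3,\quad \bar v=5 .
$$

The state $i_j=42n_j$, $v_j=4$, with $p_j=41n_j$, is a reserve point with margin of order $\eta$. Thus $\kappa$ is polynomial in $Q$. The test point is the corner $\bar x$. Its distance from $x\in\mathcal X$ is $\Theta=\mathbf 1^\top\bar x-H>0$.

*Unsatisfiable instances.* The convex function $v^\top Gv$ attains its maximum over $[3,5]^n$ at a vertex $4\cdot\mathbf 1+\omega$. There a clause contributes $16-(\sum_\alpha\omega_{j_\alpha})^2$. At least one clause is violated, so $v^\top Gv\le16Q-4$ on the whole box.

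The limit $i_j<44n_j$ gives $i_j\ge\eta z_j/22$. Also $\sum_jz_j\ge\sum_j\bar z_j-\Theta$ and $\eta\sum_j\bar z_j/22=176Q$. Along any admissible trajectory, therefore,

$$
\dot\Theta=160Q+v^\top Gv-\sum_ji_j\le\frac{\eta\Theta}{22}-4 .
$$

If $\Theta(0)<88/\eta=8800Q$, then $\Theta$ reaches zero in finite time, which is impossible in $\mathcal X$. The distance from $\bar x$ to $\mathcal V$ is thus at least $8800Q$.

*Satisfiable instances.* A satisfying assignment has $(G\omega)_j=4n_j\omega_j$. Define a function of period 2 by

$$
\phi(t)=\min\{t/\eta,\ 1-\eta,\ (1-t)/\eta\}\ \text{ on }[0,1],\qquad \phi(t+1)=-\phi(t).
$$

Its mean is zero, and its mean square lies in $[1-4\eta,\,1-\eta]$. The voltages $v_j=4+\omega_j\phi$ lie in $(3,5)$. They require the powers $p_j=n_jf_j$, where

$$
f_j=\tfrac\eta5v_j\dot v_j+40+16\omega_j\phi+4\phi^2\in[23,61].
$$

The mean of $f_j$ lies in $[44-16\eta,\,44-4\eta]$.

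The normalized current $\iota_j=i_j/n_j$ must solve $\dot\iota_j=\eta(1-f_j/\iota_j)$. The interval $[23,61]$ is invariant in backward time, so the backward period map has a fixed point. This gives a periodic solution. Multiplying the equation by $\iota_j$ and averaging shows that $\iota_j$ and $f_j$ have the same mean. Since $\dot\iota_j\le\eta$, the oscillation of $\iota_j$ is at most $2\eta$. Hence

$$
44-18\eta\le\iota_j\le44-2\eta,\qquad 0<s_j=\frac{f_j}{\iota_jv_j}<1 .
$$

The periodic trajectory is admissible. Along it, $\bar z_j-z_j\le792n_j$ and $\bar w_j-w_j\le n_j$. The distance from $\bar x$ to $\mathcal V$ is therefore less than $3200Q$.

An approximation of the distance within $1$ separates the two cases and decides satisfiability. ∎
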